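# PSPACE-hardness of the limits of modified multiplicative updates for nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified multiplicative updates for nonnegative matrix factorization (NMF) differ from those of Lee and Seung only by a lower bound $\varepsilon>0$ on the variables. We ask what this bound does to the computed factors when $\varepsilon$ is arbitrarily small, and show that it can make the updates carry out any polynomial-space computation. For both the Euclidean distance and the I-divergence, we construct a matrix and an open set of initial points from which the original updates converge to a nearby exact factorization. From the same points, and for every feasible $\varepsilon$, the modified updates travel along a curve of exact factorizations to a distant point that encodes the outcome of the computation. Their limit is therefore discontinuous at $\varepsilon=0$ and PSPACE-hard to approximate. The hardness extends to every alternating descent method that uses the same bound. We also show that replacing $\varepsilon$ by zero in the output can destroy the approximation.

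**Keywords** Nonnegative matrix factorization · Multiplicative update · Lower bound · PSPACE-hardness

## 1 Introduction

Nonnegative matrix factorization (NMF) seeks nonnegative matrices $W$ and $H$ whose product is close to a given matrix $V$. In applications the factors themselves are interpreted. Since one matrix may have many factorizations, it matters which of them an algorithm returns.

The best-known algorithms are the multiplicative updates of Lee and Seung [11]. Gillis and Glineur [7] proposed raising every entry that falls below a constant $\varepsilon>0$ back to $\varepsilon$. Takahashi and Hibi [17] proved that the resulting iterates are bounded and that their limit points are stationary. The bound is now a standard safeguard. It is regarded as harmless because it changes the optimal value only by $O(\varepsilon)$ (see [9] for the I-divergence).

However, a small change in the objective value says little about the factors. For a fixed positive initial point and a fixed number of iterations, the original and modified iterates coincide once $\varepsilon$ is small. Do their limits also approach each other? If not, is there a usable rule that tells which factorization the bound selects?

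This paper answers the first question in the negative, and the second in the negative unless P = PSPACE. The bound exerts a weak force along the set of exact factorizations. The force vanishes with $\varepsilon$, but it acts for an unlimited time, and we use it to drive a reversible computer built into $V$. One matrix and one open set of initial points serve for all small $\varepsilon$ and for both objective functions. The original updates barely move from these points, so the whole computation is due to the bound.

Section 2 fixes the notation and recalls the results that we use. Section 3 states the theorems and compares them with earlier work. Section 4 proves the two main theorems, and Section 5 concludes.

## 2 Nonnegative matrix factorization and modified multiplicative updates

Let $V\in\mathbb R_+^{n\times m}$ have no zero row or column, and let $r\le\min(n,m)$. For $W\in\mathbb R_+^{n\times r}$ and $H\in\mathbb R_+^{r\times m}$, column $w_a$ of $W$ and row $h_a$ of $H$ form the $a$-th *component*. We write $|\cdot|$ for the largest absolute entry of a vector, a matrix or a pair of matrices. The objective function $f$ is one of

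$$f_{\rm E}=\sum_{i,j}\big(V_{ij}-(WH)_{ij}\big)^2,\qquad f_{\rm D}=\sum_{i,j}d\big(V_{ij}\,\big|\,(WH)_{ij}\big),$$

where $d(v|z)=v\log(v/z)-v+z$. We use the standard bounds

$$(\sqrt v-\sqrt z)^2\le d(v|z)\le (z-v)^2/z. \tag{1}$$

For $f_{\rm E}$, put $\beta=2$ and $G=2(WH-V)$. For $f_{\rm D}$, put $\beta=1$ and $G_{ij}=1-V_{ij}/(WH)_{ij}$. In both cases $G_{ij}=\beta(WH)_{ij}^{\beta-1}$ at the zeros of $V$. The gradients are $\nabla_Wf=GH^T$ and $\nabla_Hf=W^TG$, so

$$W^T\,\nabla_Wf=\nabla_Hf\;H^T. \tag{2}$$

The *original update* [11] first sets

$$H_{aj}\leftarrow H_{aj}\Big(1-\frac{(\nabla_Hf)_{aj}}{s_{aj}}\Big),\qquad s_{aj}=\begin{cases}2(W^TWH)_{aj}&\text{for }f_{\rm E},\\ \sum_iW_{ia}&\text{for }f_{\rm D},\end{cases} \tag{3}$$

and then applies the transposed rule to $W$, using the new $H$. The *modified update* replaces each new entry by its maximum with $\varepsilon$. It acts on the set $X_\varepsilon$ of pairs whose entries are all at least $\varepsilon$.

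An *alternating descent sequence* is a sequence of positive pairs along which $f$ does not increase and whose consecutive terms differ in only one factor. From a positive pair, the half-steps of either update form such a sequence [11,17].

The stopping criterion of [17] has tolerances $\delta_1,\delta_2$. It requires that every partial derivative of $f$ be at least $-\delta_1$, and that it be at most $\delta_1$ whenever the corresponding entry exceeds $\varepsilon+\delta_2$. A point of $X_\varepsilon$ is *stationary* if it meets the criterion with $\delta_1=\delta_2=0$. We call it *terminal* if it meets the criterion with $\delta_1=\varepsilon^3$ and $\delta_2=\varepsilon$. Stationary points are terminal.

We use Theorems 1–4 of [17]. They state that, for either objective and any initial point in $X_\varepsilon$, the modified iterates have a limit point, every limit point is stationary, and the criterion with positive tolerances is met after finitely many iterations.

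## 3 The lower bound and its effect on the limit

### 3.1 Multiplicative updates

The product $W_{11}H_{11}$ is an entry of $w_1h_1$, so it does not depend on how the components are scaled. We use it to tell factorizations apart.

**Theorem 1** *Let $\mathcal L$ be a language in PSPACE. From a word $x$ of length $L$ one can compute in polynomial time a rational $\eta>0$ and nonnegative rational matrices $W^*,H^*$, with polynomially bounded entries, that have the following properties. The matrix $V=W^*H^*$ satisfies the assumptions of Section 2. For either objective function and every positive pair $(W^0,H^0)$ with $|(W^0,H^0)-(W^*,H^*)|\le\eta$:*

*(a) The original update converges to an exact factorization of $V$ that is within $2^{-L}$ of $(W^*,H^*)$ and satisfies $|W_{11}H_{11}-2|<1/10$.*

*(b) For every $\varepsilon>0$ such that $(W^0,H^0)\in X_\varepsilon$, every limit point of the modified update satisfies*

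$$\Big|W_{11}H_{11}-\frac54\Big|<\frac1{10}\ \text{ if }x\in\mathcal L,\qquad \Big|W_{11}H_{11}-\frac74\Big|<\frac1{10}\ \text{ if }x\notin\mathcal L. \tag{4}$$

The proof is given in Section 4. In particular, the limit $\varepsilon\to0$ cannot be exchanged with the limit of infinitely many iterations. Hardness also holds for any one value of $\varepsilon$, such as the machine precision.

**Corollary 1** *Fix a rational $\varepsilon>0$ and either objective function. Suppose that $V$, an initial point in $X_\varepsilon$ and a number $\vartheta>0$ are given. It is PSPACE-hard to distinguish the case where all limit points of the modified update have $W_{11}H_{11}\le0.9\vartheta$ from the case where all have $W_{11}H_{11}\ge1.1\vartheta$.*

*Proof* Apply Theorem 1 with lower bound $\eta$ and initial point $(\max(W^*,\eta),\max(H^*,\eta))$. The modified update commutes with multiplying both factors and the bound by $c>0$ and $V$ by $c^2$. Take $c=\varepsilon/\eta$ and $\vartheta=3c^2/2$. □

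### 3.2 Stopping criteria and other algorithms

Part (b) does not depend on the form of the update.

**Theorem 2** *In the setting of Theorem 1, let $0<\varepsilon\le\eta$, and consider any alternating descent sequence that starts at $(W^0,H^0)$. Every terminal point of $X_\varepsilon$ that is a term or a limit point of this sequence satisfies (4).*

Theorem 2 covers the outputs of Algorithms 1 and 2 of [17] whenever $\delta_1\le\varepsilon^3$ and $\delta_2\le\varepsilon$. It also covers the stationary limit points of alternating least squares, hierarchical alternating least squares [7] and coordinate descent on $X_\varepsilon$, whatever the order of the blocks or the number of inner iterations.

### 3.3 Rounding

The conclusion of [17], citing [6], suggests replacing the entries equal to $\varepsilon$ by zero, at a cost of $O(\varepsilon)$ in the objective. For $f_{\rm E}$ this estimate is clear if the factors stay bounded as $\varepsilon\to0$. It does not hold with a constant that depends only on $V$.

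**Proposition 1** *Let $V=\begin{pmatrix}0&1\\1&1\end{pmatrix}$, $r=2$ and $\varepsilon>0$. At any stationary point with $WH$ nonsingular, replacing $\varepsilon$ by zero gives a pair with $f_{\rm E}\ge1$ and $f_{\rm D}=\infty$.*

*Proof* Both gradients are nonnegative and both factors are positive. If $h_a$ has no entry equal to $\varepsilon$, then row $a$ of $\nabla_Hf$ vanishes. If $w_a$ has none, then column $a$ of $\nabla_Wf$ vanishes, and entry $(a,a)$ of (2) again shows that row $a$ of $\nabla_Hf$ vanishes. In either case row $a$ of (2) gives $GH^T=0$. Hence $G=0$, which contradicts $G_{11}>0$.

Thus every $w_a$ and every $h_a$ contains $\varepsilon$. After rounding, each $w_ah_a$ has at most one nonzero entry, whereas $V$ has three. □

For small $\varepsilon$, Proposition 1 applies to every limit point reached from $(\max(I,\varepsilon),\max(V,\varepsilon))$, because such a point has $f=O(\varepsilon^\beta)$.

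### 3.4 Related works

Hien and Gillis [9, Proposition 1] bounded the effect of $\varepsilon$ on the optimal value of $f_{\rm D}$. They noted that this gives no information on the solutions, and left their sensitivity as a research direction. Cohen and Leplat [4] showed that explicit penalties balance the scales of the factors. Step 3 of Lemma 5 proves a similar balance for the lower bound. Slow drift along a set of minimizers is also known for stochastic gradient descent [12].

The following hardness results concern global solutions of NMF. Vavasis [20] proved NP-hardness, and Vandaele [19] proved it for rank two. Shitov [15] proved that exact NMF is complete for the existential theory of the reals, which lies in PSPACE [3]. Predicting the modified update is thus at least as hard as exact NMF, even when an exact factorization is supplied. Our gadgets are a variant of Shitov's variable gadgets, with the linear solvability needed to control stationary points.

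PSPACE-hardness of the output of a particular algorithm is known for path following [13], homotopy methods [8] and $k$-means [14]. Šíma and Orponen [16] used a clock subnetwork to drive a computation in a system with a Lyapunov function. We borrow that idea. We also use the reversible erasure of one register by means of another [2,5] and the generation of many oscillations by repeated folding [18]. What is new here is that the lower bound alone supplies the driving force, uniformly in $\varepsilon$, on a curve where the original objective is identically zero.

## 4 Proofs of Theorems 1 and 2

We first encode the computation in a piecewise linear network, and then encode the network in a curve of exact factorizations. We show that alternating descent cannot leave a thin tube around this curve, and that the tube contains no terminal point before the end of the computation. Finally we treat the original update.

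The letter $K$ denotes a number between $1$ and $2^{\mathrm{poly}(L)}$. It may change from line to line, but it does not depend on $\kappa$, $\eta$ or $\varepsilon$. We choose $\kappa=2^{-\mathrm{poly}(L)}$ so that $K\kappa$ is as small as required at each of the finitely many occurrences of $K$, and we put $\rho=\kappa^4$. The letter $Q$ denotes a number between $1$ and a fixed power of $1/\kappa$, independent of $\eta$ and $\varepsilon$. Last, $\eta$ is a sufficiently high fixed power of $\kappa$.

### 4.1 A clocked network

**Lemma 1** *From $x$ one can compute in polynomial time an integer $T\ge16$ and affine functions*

$$\ell_v(z)=b_v+\sum_{u=0}^NA_{vu}z_u\qquad(1\le v\le N),$$

*with $A_{vu}\in\{0,\pm1,\pm2\}$ and $b_v\in\frac12\mathbb Z$, such that the following holds. There is a continuous map $z:[0,T]\to[0,T]^{N+1}$ with $z_0(t)=t$ and $z_v(t)=\max(0,\ell_v(t))$, where $\ell_v(t)$ abbreviates $\ell_v(z(t))$. Moreover:*

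*(i) For every $t$, each directed cycle of the graph with arcs $u\to v$ for $A_{vu}\ne0$ contains a vertex $v$ with $\ell_v(t)\le-1$.*

*(ii) On $[1/8,3/8]$ we have $|\ell_v(t)|\ge1/8$ for all $v$, and $z$ is affine with slopes in $\{0,\pm1\}$. The vector $z(1/4)$ is computable in polynomial time.*

*(iii) Put $t^*=3T/4$ if $x\in\mathcal L$ and $t^*=T/4$ otherwise. Then $\ell_N(t)\ge1$ for $t\le t^*-1$, and $\ell_N(t)\le-1$ for $t\ge t^*+1$.*

*Proof* Every language in PSPACE is decided in polynomial space by a deterministic Turing machine in which each configuration has at most one predecessor [2,10]. Add a counter that starts running when the machine halts, and a first bit that indicates acceptance. This gives a power of two $T\ge16$, Boolean circuits $S^+,S^-$, and bit strings $s_0,\dots,s_{T/4}$ with

$$S^+(s_l)=s_{l+1},\qquad S^-(s_{l+1})=s_l .$$

The number $T$, the circuits and $s_0$ are computable in polynomial time, and $s_0$ has first bit $0$. If $x\notin\mathcal L$, all first bits are $0$. If $x\in\mathcal L$, the first bit of $s_l$ is $1$ for $l\ge T/4-1$.

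*Registers.* We call the vertices *units* and write $y_+=\max(0,y)$. A NOR gate is the unit $(1-2\sum z_u)_+$, with the sum over its inputs. All Boolean circuits are built from such gates. A *valve* with input $y\in[0,1]$ and control $c\in[-1,1]$ is the unit $(2y+c-2)_+$. It transmits a Boolean input when it is open ($c=1$), and its argument is at most $-1$ when it is closed ($c=-1$). Its value is $0$ whenever $y=0$.

Take two registers of units. Each feeds circuits for the identity, $S^+$ and $S^-$, and every circuit begins by negating each input twice. Each bit of register $i$ is the OR of three valves, which carry the corresponding bit of:

- the identity applied to register $i$, with control $\mathrm{hold}_i$;
- $S^+$ applied to the other register, with control $\mathrm{next}_i$;
- $S^-$ applied to the other register, with control $\mathrm{prev}_i$.

*Controls.* The controls have period $8$ in $t$. They move linearly between $-1$ and $1$ on the following intervals and are otherwise constant.

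| control | opens on | closes on |
|---|---|---|
| $\mathrm{next}_2$ | $[0,1]$ | $[2,3]$ |
| $\mathrm{hold}_2$ | $[1,2]$ | $[6,7]$ |
| $\mathrm{prev}_1$ | $[1,2]$ | $[3,4]$ |

The controls $\mathrm{next}_1,\mathrm{hold}_1,\mathrm{prev}_2$ are these three delayed by $4$. Each control has the form $-1+2(b-\Delta)_+-2(b-\Delta-1)_+$, where $\Delta=\operatorname{dist}(t-t_c,8\mathbb Z)$, $b,t_c\in\frac12\mathbb Z$ and $0\le t_c\le8$.

To compute $\Delta$, start from $y=t-t_c+8$ and replace $y$ successively by $|y-T|,|y-T/2|,\dots,|y-8|$. These steps preserve the distance to $8\mathbb Z$ and end in $[0,8]$, where $\Delta=4-|y-4|$. Each absolute value takes two units. All arguments in this part of the network lie in $\pm t+\frac12\mathbb Z$.

*The solution.* On $[0,3]$ let register 1 hold $s_0$, and on $[1,4]$ let register 2 hold $s_1$. On $[0,1]$ all valves reading register 2 are closed. That register is then a continuous function of $\mathrm{next}_2$, and passes from $0$ to $s_1$. Likewise, on $[3,4]$ all valves reading register 1 are closed, and it passes from $S^-(s_1)=s_0$ to $0$.

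These values satisfy the equations. Indeed, while a register holds a string, one of its incoming sets of valves is open, and every set that is not closed carries that same string. Continue on $[4,8]$ with the registers exchanged, and so on.

Every cycle passes through a register, then a double negation, and then a valve reading that register. If the register is Boolean, one of the two negations has argument $-1$. Otherwise the valve is closed. This proves (i).

*The last unit.* Let $\nu$ be the NOR of the first bits of the two registers. Form $(T/2)\nu$ by repeated doubling, and put $\ell_N=3T/4-(T/2)\nu-t$. If $x\notin\mathcal L$, then $\nu=1$ throughout. If $x\in\mathcal L$, then $\nu\le1$ throughout and $\nu=0$ for $t\ge T/4-4$. This proves (iii).

On $[1/8,3/8]$ the control $\mathrm{next}_2$ is at most $-1/4$, so its valves have arguments at most $-1/4$ and register 2 is zero. All other gates and valves have odd integer arguments, and $\nu=1$. Together with the description of the controls, this gives (ii). □

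### 4.2 A curve of exact factorizations

Put $z'_v=z_v-\ell_v=(-\ell_v)_+$ for $1\le v<N$, and put $z'_N=0$. We define $W(t)$ and $H(t)$ for $t\in[0,T]$ in three stages.

**The core.** Split $\mathbb R^{2N+4}$ into blocks indexed by $\{0,\dots,N\}$, by $\{0,\dots,N+1\}$ and by a single index. Let $P$ have the two rows

$$p=(\kappa z,\ 0,\ 1),\qquad p'=(\mathbf 1,\ \xi,\ 1),$$

where $\xi_v=1+\kappa z_v$ for $v\le N$ and $\xi_{N+1}=2-\kappa\sum_{v=0}^Nz_v$. Let $R$ have the columns

$$q_v=(e_v,\ e_v,\ 2-\kappa z_v)\quad(0\le v\le N),\qquad q_\Sigma=(0,\ \mathbf 1,\ 0),$$

$$c_v=(\kappa z'_ve_v,\ \hat A_v,\ 0)\quad(1\le v\le N).$$

Here $e_v$ is a coordinate vector, and $\hat A_v=4\cdot\mathbf 1+(A_{v0},\dots,A_{vN},0)-e_v$ has entries in $[1,6]$. Then

$$\begin{gathered}p\cdot q_v=2,\qquad p'\cdot q_v=4,\qquad p\cdot q_\Sigma=0,\qquad p'\cdot q_\Sigma=N+3,\\ p\cdot c_v=\kappa^2z_vz'_v=0,\qquad p'\cdot c_v=\text{const}+\kappa(z'_v+\ell_v-z_v).\end{gathered} \tag{5}$$

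So $PR$ is constant as long as $\ell_N(t)\ge0$. The core factors and their product are

$$\begin{pmatrix}I\\P\end{pmatrix}\begin{pmatrix}I&R\end{pmatrix}=\begin{pmatrix}I&R\\P&PR\end{pmatrix}.$$

The *variable entries* of $P$ and $R$ are $\kappa z_v$, $\xi_v$, $2-\kappa z_v$, and $\kappa z'_v$ with $v<N$. Each has the form $c+\kappa\varphi(t)$ with $c\in\{0,1,2\}$ and $|\varphi|\le K$.

**The gadgets.** Put

$$B=\begin{pmatrix}1&0&0&1&1\\1&1&0&0&0\\0&1&1&0&1\\0&0&1&1&0\end{pmatrix},\qquad \chi=(1,-1,1,-1,0)^T.$$

Then $B\chi=0$, and the last four columns of $B$ are linearly independent.

Consider each position $(i,j)$ in the blocks $P$ and $R$ of the core product that holds a variable entry $c+\kappa\varphi$. For it, add four rows, five columns and five components, as follows.

- In $W$, the new components equal $B$ on the new rows. The first of them also has an entry $g$ in row $i$.
- In $H$, they equal $\operatorname{diag}(d_1,\dots,d_5)$ on the new columns. In column $j$ they equal $y(t)=2\cdot\mathbf 1-(\kappa\varphi(t)/g)\chi$.

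All other new entries are zero. Entry $(i,j)$ of the product becomes $c+2g$, and the new entries of the product are constant.

We take $g=1$ and $d_1=\dots=d_5=1$, with one exception. The gadget of the *clock entry* $\kappa z_0=\kappa t$ is called the *motor*. It has $g=\kappa T$ and $d_2=d_4=M$, so that its vector is $y(t)=2\cdot\mathbf 1-(t/T)\chi$. In every gadget the entries of $y$ lie in $[1,3]$.

**Padding.** Add one last component, one column and $r$ rows, where $r$ is the final number of components. This component equals $1$ on the new rows and on the new column, and zero elsewhere. Then $r\le\min(n,m)$. We set

$$C=64nmr,\qquad M=C^9 .$$

Let $(W^*,H^*)=(W(1/4),H(1/4))$ and $V=W^*H^*$. Then $W(t)H(t)=V$ whenever $\ell_N(t)\ge0$. The positive entries of $V$ are at least $\kappa$, and every row and column of $V$ contains both a zero and a positive entry.

An entry of a factor is *used* if it is a nonzero constant, a variable entry, or an entry of some $y$. Every $w_a$ and every $h_a$ has an unused entry. For $1\le v<N$, the entries $\kappa z_v$ and $\kappa z'_v$ are called *partners*.

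**Lemma 2** *(i) If $V_{ij}=0$ and both $W_{ia}$ and $H_{aj}$ are used, then they are partners.*

*(ii) If $W_{ia}$ is unused, there is a $j$ with $V_{ij}=0$ and $H_{aj}(t)\ge1$. If $H_{aj}$ is unused, there is an $i$ with $V_{ij}=0$ and $W_{ia}(t)\ge1$.*

*Proof* Part (i) follows from (5) and the construction, since $c+2g>0$.

For (ii), first let $a$ be a core component. Its unused entries in core rows and columns are matched by zeros in column $a$ and row $a$ of $V$, respectively. Each of $w_a$ and $h_a$ has at least two core entries that are at least $1$. Each added row or column of $V$ has at most one nonzero entry in the core columns or rows. This settles the remaining entries of $a$.

Now let $a$ be an added component. Its own column of $V$ is $w_a$ times an entry of $h_a$ that is at least $1$, which settles the unused entries of $w_a$. If $a$ belongs to a gadget, consider the two rows in which its column of $B$ is nonzero. These two rows of $V$ are both positive only in the two columns where $h_a$ is used. For the padding component, any padding row serves. □

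### 4.3 A tube around the curve

In each $w_a$ fix a *pivot*, that is, an entry of $W(t)$ that is constantly $1$. For a core component take the entry of the identity block. Order the indices so that $W_{11}$ is the pivot of the first motor component, $H_{11}$ is its entry $y_1$, and the motor components are $1,\dots,5$.

For a positive pair $(W,H)$, let $\theta_a$ be the value of the pivot of $w_a$. Its *normalization* $(\tilde W,\tilde H)$ has components $w_a/\theta_a$ and $\theta_ah_a$. Its *time* $t$ is the clock entry of $\tilde W$ divided by $\kappa$. The *tube* consists of the positive pairs with $t\le T$ and

$$\operatorname{dev}:=|(\tilde W,\tilde H)-(W(t),H(t))|\le\rho .$$

In the tube,

$$|W_{11}H_{11}-(2-t/T)|\le\rho. \tag{6}$$

**Lemma 3** *A pair in the tube with $f\le1$ satisfies $\operatorname{dev}\le Qf^{1/4}$ and $\ell_N(t)\ge-Qf^{1/4}$.*

*Proof* By the definition of $f_{\rm E}$ or by (1), we have $|WH-V|\le K\sqrt f$. We work with the normalization and write $\approx$ for equality up to $Qf^{1/4}$. By Lemma 2(ii) the unused entries are $\approx0$, so they may be dropped from the product.

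All constant entries are $\approx$ their values on the curve. For a core component $a$, entry $(a,a)$ of the core product determines the identity entry of $h_a$, and the blocks $R$ and $P$ then determine the other constants. For an added component, its own column determines its entry of $H$ in that column, through the pivot, and then all of $w_a$.

Let $\kappa\zeta_v$ and $\kappa\zeta'_v$ be the values found in the places of $\kappa z_v$ and $\kappa z'_v$, with $\zeta_0=t$ and $\zeta'_N=0$. The products $p\cdot q_v$, $p'\cdot q_v$ and $p'\cdot q_\Sigma$ show in turn that the other variable entries are $\approx$ their defining expressions evaluated at $\zeta$. The last two products in (5) then give

$$\min(\zeta_v,\zeta'_v)\approx0,\qquad \zeta_v-\zeta'_v\approx\ell_v(\zeta).$$

Hence $\zeta_v\approx\ell_v(\zeta)_+$.

If $\ell_v(t)\le-1$, then $\ell_v(\zeta)<0$, because $|\zeta-z(t)|\le\kappa^3$. For these units $\zeta_v\approx0=z_v(t)$. The other units form an acyclic graph by Lemma 1(i). In a topological order the error grows by a factor of at most $2N+3$ per unit, and so by at most $K$ in total. Thus $\zeta\approx z(t)$, $\zeta'\approx z'(t)$ and $\ell_N(t)\approx\zeta_N\ge0$.

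Finally, in each gadget, entry $(i,j)$ of the product determines $y_1$, since $g\ge\kappa$. The four new rows of column $j$ then determine $y_2,\dots,y_5$. □

By (1) and Lemma 1(ii), all initial points in Theorem 1 lie in the tube, have time within $Q\eta$ of $1/4$, and satisfy $f\le f_0$ for some $f_0\le Q\eta$. Let $\mathcal C$ be the part of the tube where $f\le f_0$. For small $\eta$, Lemmas 1(iii) and 3 give

$$\operatorname{dev}\le Q\eta^{1/4}\le\rho/2\quad\text{and}\quad t<t^*+1<T\qquad\text{on }\mathcal C. \tag{7}$$

So $\mathcal C$ is both open and closed in the set of positive pairs with $f\le f_0$. Since $f$ is convex in each factor, the segments joining consecutive terms of an alternating descent sequence stay in that set. Therefore *every alternating descent sequence from $(W^0,H^0)$ lies in $\mathcal C$, and so do its positive limit points.*

We next construct directions along which to test stationarity. Fix a pair in the tube with $t\le t^*-1$. The following entries are called *blocked*:

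- the unused entries;
- the entries $\kappa z_v$ with $\ell_v(t)\le-1/8$;
- the entries $\kappa z'_v$ with $\ell_v(t)\ge1/8$.

Let $\omega$ be the largest normalized value of a blocked entry, so that $\omega\le\rho$. By Lemma 2(ii) and (5), each blocked entry is multiplied, at some zero of $V$, by an entry of normalized value at least $\kappa/16$.

A direction $D=(\dot W,\dot H)$ is *admissible* if it satisfies three conditions:

- it vanishes on the blocked entries;
- it decreases only entries of normalized value greater than $2\omega$;
- it increases an entry that has a partner only if that partner has normalized value at most $2\omega$.

The *image* of $D$ is the restriction of $\dot WH(t)+W(t)\dot H$ to the support of $V$.

**Lemma 4** *(i) Every matrix $Y$ on the support of $V$ is the image of an admissible $D$ with $|D|\le K|Y|/\kappa$.*

*(ii) There is an admissible $D$ with image zero that equals $-\chi$ on the vector $y$ of the motor and has size at most $K\kappa$ elsewhere.*

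*Proof* In case (ii) put $Y=0$. Let $u_v$ and $u'_v$ be the entries of $D$ at $\kappa z_v$ and $\kappa z'_v$, with $u'_N=0$. Set $u_0=0$ in (i) and $u_0=\kappa T$ in (ii), and keep the pivots fixed.

We solve the equations in the order used in Lemma 3. The entries of $D$ at the constant entries come first, and have size at most $K|Y|$. The equations at $p\cdot q_v$, $p'\cdot q_v$ and $p'\cdot q_\Sigma$ express the entries at $2-\kappa z_v$ and at $\xi$ in terms of $u$. The equations at $p'\cdot c_v$ then become

$$u_v-u'_v=\psi_v:=\sum_{v'=0}^NA_{vv'}u_{v'}+o_v,$$

where $o_v$ does not depend on $u$ and $|o_v|\le K|Y|$.

Set $u_v=0$ whenever $\ell_v(t)\le-1/8$. The remaining units form an acyclic graph. We treat them in a topological order, so that $\psi_v$ is known when $v$ is reached.

- If $\ell_v(t)\ge1/8$, take $(u_v,u'_v)=(\psi_v,0)$. This case includes $v=N$.
- If $|\ell_v(t)|<1/8$, then one of the choices $(\psi_v,0)$ and $(0,-\psi_v)$ decreases an entry, and the other increases its partner (unless $\psi_v=0$). Take the former if the entry to be decreased has normalized value above $2\omega$, and the latter otherwise.

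Then set $u'_v=-\psi_v$ for the units with $\ell_v(t)\le-1/8$. All values obtained so far have size at most $K(|Y|+u_0)$.

In each gadget, entry $(i,j)$ determines $\dot y_1$ after division by $g$, and the four new rows determine the rest of $\dot y$. In (ii) the motor has $g\dot y_1=-\kappa T$ and $B\dot y=0$, so $\dot y=-\chi$.

Every equation on the support of $V$ is now satisfied. The clock entry is not decreased. Apart from the second case above, every other entry that is changed is at least $\kappa/8$ on the curve, and so has normalized value above $2\omega$. Thus $D$ is admissible. □

Put

$$\gamma_+=\max_{V_{ij}>0}|G_{ij}|,\qquad \gamma_0=\max_{V_{ij}=0}G_{ij}.$$

The derivative of $f$ at the normalized pair along $D$ is $f'(D)=\langle G,\dot W\tilde H+\tilde W\dot H\rangle$. If $D$ is admissible with image $Y$, it satisfies two estimates.

- **(E1)** The support of $V$ contributes at most $\langle G,Y\rangle+K\rho\gamma_+|D|$.
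- **(E2)** At the zeros of $V$, each entry of $D$ contributes at most $K\omega\gamma_0$ times its absolute value.

Estimate (E1) holds because $\operatorname{dev}\le\rho$. For (E2), recall that $G\ge0$ at the zeros of $V$. By Lemma 2(i), an increased entry is multiplied there only by unused entries or by its partner, and these are at most $2\omega$.

Suppose that $f'(D)\ge-K\tau|D|$ for all admissible $D$. Apply Lemma 4(i) to a matrix $Y$ with a single entry $\pm1$, chosen so that $\langle G,Y\rangle=-\gamma_+$. Since $K\rho/\kappa\le1/2$, we obtain

$$\gamma_+\le K(\omega\gamma_0+\tau)/\kappa. \tag{8}$$

The sign of $G$ at the zeros of $V$ also gives, for every zero $(i,j)$,

$$\frac{\partial f}{\partial\tilde W_{ia}}\ge G_{ij}\tilde H_{aj}-K\gamma_+,\qquad \frac{\partial f}{\partial\tilde H_{aj}}\ge G_{ij}\tilde W_{ia}-K\gamma_+. \tag{9}$$

### 4.4 Proof of Theorem 2

The next lemma is the main step. At a terminal point the scales of each component must be balanced. The large motor components then have larger columns in $W$, and hence smaller normalized lower bounds. Moving mass to them reduces the error at the zeros of $V$, and this motion advances the clock.

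**Lemma 5** *If $0<\varepsilon\le\eta$, the tube contains no terminal point of $X_\varepsilon$ with $t\le t^*-1$.*

*Proof* Suppose that $(W,H)$ is such a point. Call an entry *low* if its value before normalization is at most $2\varepsilon$. Let $\Theta=|(W,H)|$.

*Step 1: the residual on the support is small.* Every $w_a$ and every $h_a$ has an unused entry, and that entry is at least $\varepsilon$. Hence

$$\varepsilon\le\varepsilon\max(\theta_a,1/\theta_a)\le\omega .$$

So low entries have normalized value at most $2\omega$. Put $\tau=\varepsilon^2\omega$. At the normalized pair, every partial derivative is at least $-\tau$, and it is at most $\tau$ if the entry is not low. Therefore $f'(D)\ge-K\tau|D|$ for every admissible $D$.

The largest blocked entry gives $\gamma_0\ge(\kappa\omega/8)^{\beta-1}\ge\varepsilon^2$. Thus $\tau\le\omega\gamma_0$, and (8) yields

$$\gamma_+\le K\omega\gamma_0/\kappa\le K\kappa^3\gamma_0. \tag{10}$$

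*Step 2: the residual at the zeros.* We claim that

$$\gamma_0\le(8r\varepsilon\Theta)^{\beta-1}. \tag{11}$$

For $\beta=1$ both sides equal $1$. For $\beta=2$, write $\gamma_0=2\sum_aW_{ia}H_{aj}$ at a zero $(i,j)$ where the maximum is attained. A term with a low factor is at most $2\varepsilon\Theta$. If neither factor is low, then (9) and (10) show that both normalized factors are at most $K\omega/\kappa$. Such a term is at most $K\omega^2/\kappa^2\le K\kappa\gamma_0$, because $\omega\le\kappa^4$ and $\omega\le8\gamma_0/\kappa$. Hence $\gamma_0\le4r\varepsilon\Theta+\gamma_0/2$, which proves (11).

*Step 3: the scales are balanced.* In the tube we have $1/2\le|w_a||h_a|\le2M$ for all $a$, and $\Theta\ge\sqrt{M/2}\ge1$. We claim that

$$|w_a|\ge\frac{\Theta}{4CM}\quad\Longrightarrow\quad |w_a|^\beta\le C\,|h_a|\,\Theta^{\beta-1}, \tag{12}$$

and that the same holds with $w_a$ and $h_a$ exchanged.

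Entry $(a,a)$ of (2) reads

$$\sum_jH_{aj}(\nabla_Hf)_{aj}=\sum_iW_{ia}(\nabla_Wf)_{ia}.$$

A term on the right is at most $2\varepsilon m\gamma_0|h_a|$ if $W_{ia}$ is low, and at most $\Theta\varepsilon^3$ otherwise. Every term on the left is at least $-\Theta\varepsilon^3$.

Choose $i$ with $W_{ia}=|w_a|$, and then $j$ with $V_{ij}=0$. By (10), (11) and the hypothesis of (12),

$$G_{ij}\ge(\varepsilon|w_a|)^{\beta-1}\ge\gamma_0/K\ge2n\gamma_+ .$$

So $(\nabla_Hf)_{aj}\ge|w_a|G_{ij}/2$, and the $j$-th term on the left is at least $(\varepsilon|w_a|)^\beta/2$. Therefore

$$\tfrac12(\varepsilon|w_a|)^\beta\le2nm\,\varepsilon\gamma_0|h_a|+(n+m)\Theta\varepsilon^3 .$$

Since $(\varepsilon|w_a|)^\beta\ge\varepsilon^2\Theta/K$, the last term is at most half of the left side. Now (11) gives (12). The transposed statement has the same proof.

Apply (12), or its transpose, to the vector that contains $\Theta$. This gives $\Theta\le 2CM/\Theta$, that is, $\Theta^2\le2CM$. Consequently all $|w_a|$ and $|h_a|$ are at least $1/(2\Theta)\ge\Theta/(4CM)$, so (12) applies to every component. Moreover $1/(2\Theta)\le\theta_a\le\Theta\le K$ for all $a$.

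For the first motor component we have $|w_1||h_1|\le3$, so (12) gives $\theta_1\le|w_1|\le\sqrt{3C}\,\Theta^{1/3}$. The rows $\tilde h_2$ and $\tilde h_4$ each contain an entry of size at least $M/2$, so $\theta_2,\theta_4\ge M/(2\Theta)\ge\Theta/(4C)$. Since $\Theta^2\ge C^9/2$ and $C\ge64$, it follows that

$$\theta_2,\theta_4\ge8\theta_1. \tag{13}$$

*Step 4: a descent direction.* Every row of $W(t)$ has an entry that is at least $1$, so every row of $W$ has an entry that is at least $1/K$. With (10) and (11), this gives

$$\varepsilon^{\beta-1}/K\le G_{ij}\le K\varepsilon^{\beta-1}\ \text{ at every zero of }V,\qquad \gamma_+\le K\kappa^3\varepsilon^{\beta-1}.$$

By (9), the partial derivative at each blocked entry is at least $\kappa\varepsilon^{\beta-1}/K>\tau$. Hence all blocked entries are low, and $\omega\le K\varepsilon$. Then (10) gives $\gamma_+\le K\varepsilon^\beta/\kappa$.

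Take $D$ from Lemma 4(ii). By (E1), the support of $V$ contributes at most $K\kappa^3\varepsilon^\beta$ to $f'(D)$. By (E2), the entries outside the motor vector contribute at most $K\kappa\varepsilon^\beta$ at the zeros of $V$.

The motor vector lies in column $1$. At a zero $(i,1)$ of $V$, the entries $W_{i1},\dots,W_{i4}$ are unused by Lemma 2(i), so they lie in $[\varepsilon,2\varepsilon]$. By (13), the motor vector contributes there

$$G_{i1}\big(-\tilde W_{i1}+\tilde W_{i2}-\tilde W_{i3}+\tilde W_{i4}\big)\le G_{i1}\,\varepsilon\Big(-\frac1{\theta_1}+\frac2{\theta_2}+\frac2{\theta_4}\Big)\le-\frac{G_{i1}\varepsilon}{2\theta_1}\le-\frac{\varepsilon^\beta}{K}.$$

At least one such zero exists. Since $K$ does not depend on $\kappa$, we conclude that $f'(D)\le-\varepsilon^\beta/K$. This contradicts $f'(D)\ge-K\tau\ge-K\varepsilon^3$. □

A terminal point as in Theorem 2 belongs to $\mathcal C$. By (7) and Lemma 5, its time satisfies $|t-t^*|<1$. Since $T\ge16$, inequality (6) gives (4). This proves Theorem 2. □

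### 4.5 Proof of Theorem 1

If $(W^0,H^0)\in X_\varepsilon$, then $\varepsilon\le\eta$, because $W^*$ has a zero entry. The limit points of the modified update are stationary by [17]. So part (b) follows from Theorem 2.

For part (a) we use the standard Łojasiewicz argument [1], with explicit constants. For a normalized pair, let $\Gamma$ be the maximum of $\sqrt e\,|\partial f/\partial e|$ over all its entries $e$. On $\mathcal C$, the entries of $WH$ on the support of $V$ are at least $\kappa/2$. Hence the gradients at normalized pairs, and $\Gamma$, are bounded by $Q$.

**Lemma 6** *At a normalized pair in $\mathcal C$ with $t\in[1/8,3/8]$, we have $f\le Q\Gamma^{4/3}$.*

*Proof* By Lemma 1(ii), every entry is blocked or is at least $\kappa/16$, and one of any two partners is blocked. So (8) holds with $\tau=Q\Gamma$. Also $(WH)_{ij}\le K\omega$ at every zero of $V$, so $\gamma_0\le K\omega^{\beta-1}$. Hence $\gamma_+\le Q(\omega^\beta+\Gamma)$.

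Applying (9) to the largest blocked entry gives

$$\Gamma/\sqrt\omega\ge\omega^{\beta-1}/Q-Q(\omega^\beta+\Gamma).$$

By (7) we have $\omega\le Q\eta^{1/4}$, so for small $\eta$ this implies $\omega^{\beta-1/2}\le Q\Gamma$. Finally, using (1) in the case of $f_{\rm D}$, we get $f\le K(\gamma_+^2+\omega^\beta)\le Q\Gamma^{4/3}$. □

**Lemma 7** *Suppose that one iteration of the original update takes a normalized pair $(W,H)\in\mathcal C$ to $(W^+,H^+)$ and decreases $f$ by $\Delta$. Then $\Gamma^2\le Q\Delta$ and $|(W^+,H^+)-(W,H)|^2\le Q\Delta$.*

*Proof* Write $\mu=\nabla_Hf$. The step (3) decreases $f$ by at least the decrease of the auxiliary function of Lee and Seung ([11]; see also [17, Section 4]). That decrease equals

$$\sum_{a,j}\frac{H_{aj}\mu_{aj}^2}{2s_{aj}}\quad\text{for }f_{\rm E},\qquad \sum_{a,j}s_{aj}\,d(H^+_{aj}|H_{aj})\quad\text{for }f_{\rm D}.$$

In the second case $s_{aj}\ge1$ and $|\mu|\le Q$. By (1), the decrease is therefore at least $\sum H_{aj}\mu_{aj}^2/(Qs_{aj})$ in both cases. Since $H_{aj}/K\le s_{aj}\le K$, both $H_{aj}\mu_{aj}^2$ and $(H^+_{aj}-H_{aj})^2$ are at most $Q\Delta$.

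The pair $(W,H^+)$ is normalized and lies in $\mathcal C$, and each row of $H^+$ has an entry that is at least $1/2$. So the same argument applies to the update of $W$. It remains to note that

$$|\nabla_Wf(W,H^+)-\nabla_Wf(W,H)|\le Q|H^+-H|.\qquad\square$$

The original update commutes with rescaling of the components, so we may normalize after every iteration. Let $f^k$ be the objective value at iterate $k$, and put $\Delta_k=f^k-f^{k+1}$. As long as the time lies in $[1/8,3/8]$, Lemmas 6 and 7 give $\Delta_k\ge(f^k)^{3/2}/Q$. By concavity of the fourth root,

$$\sqrt{\Delta_k}\le Q\Delta_k(f^k)^{-3/4}\le Q\big((f^k)^{1/4}-(f^{k+1})^{1/4}\big).$$

By Lemma 7, iteration $k$ changes the normalized pair, the time and each $\log\theta_a$ by at most $Q\sqrt{\Delta_k}$. These changes sum to at most $Q\eta^{1/4}$. For small $\eta$, induction shows that the time never leaves $[1/8,3/8]$.

The iterates therefore converge to a pair within $Q\eta^{1/4}\le2^{-L}$ of $(W^*,H^*)$. Since $\Delta_k\to0$, we have $f^k\to0$, so the limit is an exact factorization. By (6) it satisfies $|W_{11}H_{11}-2|<1/10$. □

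## 5 Conclusion

The lower bound that guarantees global convergence of the multiplicative updates can also decide which factorization they find, however small it is. We constructed instances on which the original updates stay near their initial point, while the modified updates run an arbitrary polynomial-space computation. Unless P = PSPACE, no polynomial-time rule describes the selected factors, even approximately, and changing the alternating descent method does not help.

These are worst-case results in exact arithmetic. The rank grows with the input, the matrix $V$ has zeros, and the set of initial points has exponentially small radius. We have proved hardness only, not membership in PSPACE. Whether the bound has the same power at a fixed rank, or for strictly positive data, remains open.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization **16**(2), 531–547 (2005)
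2. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM Journal on Computing **18**(4), 766–776 (1989)
3. Canny, J.: Some algebraic and geometric computations in PSPACE. In: Proceedings of the 20th ACM Symposium on Theory of Computing (1988)
4. Cohen, J.E., Leplat, V.: Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517 (2024)
5. Eppstein, D.: The complexity of iterated reversible computation. arXiv:2112.11607 (2021)
6. Gillis, N.: Nonnegative matrix factorization: Complexity, algorithms and applications. Ph.D. thesis, Université catholique de Louvain (2011)
7. Gillis, N., Glineur, F.: Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225 (2008)
8. Goldberg, P.W., Papadimitriou, C.H., Savani, R.: The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Transactions on Economics and Computation **1**(2) (2013)
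9. Hien, L.T.K., Gillis, N.: Algorithms for nonnegative matrix factorization with the Kullback–Leibler divergence. arXiv:2010.01935 (2020)
10. Lange, K.-J., McKenzie, P., Tapp, A.: Reversible space equals deterministic space. Journal of Computer and System Sciences **60**(2), 354–367 (2000)
11. Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: Advances in Neural Information Processing Systems, vol. 13, pp. 556–562 (2001)
12. Li, Z., Wang, T., Arora, S.: What happens after SGD reaches zero loss? A mathematical framework. In: International Conference on Learning Representations (2022)
13. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences **48**(3), 498–532 (1994)
14. Roughgarden, T., Wang, J.R.: The complexity of the k-means method. In: 24th Annual European Symposium on Algorithms, pp. 78:1–78:14 (2016)
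15. Shitov, Y.: A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068 (2016)
16. Šíma, J., Orponen, P.: Continuous-time symmetric Hopfield nets are computationally universal. Neural Computation **15**(3), 693–733 (2003)
17. Takahashi, N., Hibi, R.: Global convergence of modified multiplicative updates for nonnegative matrix factorization. Computational Optimization and Applications **57**, 417–440 (2014)
18. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory (2016)
19. Vandaele, A.: Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874 (2026)
20. Vavasis, S.A.: On the complexity of nonnegative matrix factorization. SIAM Journal on Optimization **20**(3), 1364–1377 (2009)
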